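# Mean-square error analysis for mixed-precision multigrid solvers with stochastic rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing theory guarantees convergence of iterative refinement with an inner multigrid V-cycle when $\dot\varepsilon^2\kappa(A)$ is small, where $\dot\varepsilon$ is the roundoff level of the cycle and $A$ is symmetric positive definite. We show that when rounding errors have conditional mean zero, as they do under stochastic rounding, $\kappa(A)$ can be replaced by

$$\kappa_\circ(A)=\|A\|\,\|A^{-1}\circ A^{-1}\|^{1/2}\le\kappa(A),$$

where $\circ$ is the entrywise product. Convergence is in the mean-square energy norm. The theory is algebraic. It assumes a Galerkin cycle that contracts in exact arithmetic, stable relaxation, exact matrices, and no overflow or underflow. For quasi-uniform conforming finite elements for equations of order $2m$ in dimension $d<4m$, the requirement $\dot\varepsilon\lesssim h^m$ becomes $\dot\varepsilon\lesssim h^{m-d/4}$. For second-order problems in three dimensions, this is $\kappa^{-1/8}$ in place of $\kappa^{-1/2}$. The precision required of the outer residual drops by the same factor. The limiting accuracy keeps its order, and the price is a logarithmic number of additional cycles. We also prove that, for these problems, the new exponent is optimal in the mean-zero error model and the old exponent is optimal in the standard worst-case model.

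## 1. Introduction

Short floating point formats reduce memory traffic and increase throughput, but they are hard to use on ill-conditioned problems. A common remedy is iterative refinement, in which a low-precision inner solver supplies corrections and only the residual and the update are computed more accurately [3]. Multigrid is a natural inner solver for discretized elliptic equations, and implementations that use half precision exist [15]. The question addressed here is how fast the precision of the multigrid cycle must grow as the mesh is refined.

McCormick, Benzaken, and Tamstorf [10] gave the first answer. For a symmetric positive definite (SPD) matrix $A$ with condition number $\kappa$, they proved that rounding at level $\dot\varepsilon$ increases the energy convergence factor of a V(1,0)-cycle by $O(\kappa^{1/2}\dot\varepsilon)$. They also showed that refinement with working precision $\varepsilon$ and residual precision $\bar\varepsilon$ reaches relative energy error $O(\kappa^{1/2}\varepsilon+\kappa\bar\varepsilon)$. Later work treats quantized matrices [14], post-relaxation [11], block floating point arithmetic [8], inexact coarsest-level solves [17], and incomplete Cholesky smoothing [16]. To our knowledge, all convergence guarantees for the standard cycle in finite precision still require $\kappa^{1/2}\dot\varepsilon$ to be small. The compact multigrid method of [2] uses fewer bits on fine grids, but it changes the algorithm and the representation of the solution.

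We leave the algorithm unchanged and use one further property of the arithmetic: each rounding error has mean zero given the earlier ones. Stochastic rounding has this property [4], while rounding to nearest need not. Our main result, Theorem 6.1 combined with Theorem 4.1, bounds the squared asymptotic convergence factor by

$$\rho_*^2+O\Big(\sum_j\dot\varepsilon_j^2\,\kappa_\circ(A_j)+\varepsilon^2\kappa_\circ(A)+\bar\varepsilon^2\kappa_\circ(A)^2\Big),$$

provided this is less than one. Here $\rho_*$ is the energy convergence factor in exact arithmetic, $j$ runs over the levels, and the constant depends on sparsity, the stability of relaxation, and the scaling of the transfers. As in [10], the matrices are taken to be exact and range errors are excluded.

The number $\kappa_\circ$ lies between $\kappa/\sqrt n$ and $\kappa$, where $n$ is the order of $A$. Quasi-uniform conforming finite element matrices with $d<4m$ attain the lower end up to a constant. For uniformly convergent cycles, the admissible roundoff levels then compare as follows, up to constants.

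| Problem | Standard model [10, 11] | Mean-zero errors (this paper) |
|---|---|---|
| order 2, $d=1$ | $h$ | $h^{3/4}$ |
| order 2, $d=2$ | $h$ | $h^{1/2}$ |
| order 2, $d=3$ | $h$ | $h^{1/4}$ |
| order 4, $d=2$ | $h^2$ | $h^{3/2}$ |

In the third row, the number of significand bits falls from $\log_2(1/h)+O(1)$ to $\frac14\log_2(1/h)+O(1)$. We prove that neither column can be improved within its error model. In particular, some information beyond the size of the rounding errors is necessary for any improvement in the order of the condition in [10].

When $\kappa^{1/2}\dot\varepsilon\gg1$, one rounding of a smooth correction can multiply its energy norm by a large factor, so an argument based on energy contraction in each cycle is not available. We prove contraction of the Frobenius norm of the energy-weighted second-moment matrix of the error instead. The factor $\kappa^{1/2}\dot\varepsilon$ then enters the energy estimate only once, at an additive cost of $O(1+\log(1+\kappa\dot\varepsilon^2))$ cycles for the problems in the table.

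Several ingredients have precedents. The algebraic setting and the full multigrid induction come from [10], and we organize the errors of a cycle line by line as in [11]. Variance estimates for products of rounding factors appear in [6]. Croci and Giles [5] found that the effect of stochastic rounding on time stepping for the heat equation depends on the dimension. In control theory, entrywise squares of transfer matrices are known to govern mean-square stability under uncorrelated multiplicative noise [1, 9]. What we add is the number $\kappa_\circ$ as the precision threshold, a multilevel analysis to all orders in the roundoff that needs only energy contraction of the exact cycle, and the matching lower bounds.

Section 2 develops the floating point estimates. Sections 3 and 4 describe and analyze iterative refinement, and Sections 5 and 6 do the same for the V-cycle. Section 7 proves the lower bounds. Section 8 specializes the theory to finite elements, Section 9 treats full multigrid, and Section 10 concludes.

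## 2. Floating Point Estimates

We use a high, a working, and a low precision, with roundoff levels $\bar\varepsilon\le\varepsilon\le\dot\varepsilon$. Number the elementary operations, including format conversions, in the fixed order in which they are performed. In the *standard model*, the exact result of operation $k$ is multiplied by $1+\theta_k$, where $|\theta_k|$ is at most the roundoff level in use. In the *unbiased model*, the $\theta_k$ are random and also satisfy

$$\mathbb E(\theta_k\mid \text{initial guess},\theta_1,\dots,\theta_{k-1})=0. \tag{2.1}$$

Independence is not assumed. Stochastic rounding satisfies this model with roundoff level equal to twice the unit roundoff [4]. All upper bounds below are for the unbiased model. Matrices and right-hand sides are exact, initial guesses have finite second moments, and overflow and underflow are excluded.

Let $\|\cdot\|$ be the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\|z\|_A=\|A^{1/2}z\|$. For any real matrix $K$, the row and column sums of $K\circ K$ are at most $\|K\|^2$. Hence

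$$\|K\circ K\|\le\|K\|^2. \tag{2.2}$$

For an SPD matrix $A\in\mathbb R^{n\times n}$, define

$$a=\|A\|,\qquad g=g(A)=\|A^{-1}\circ A^{-1}\|^{1/2},\qquad \kappa_\circ=ag,\qquad \gamma=a\max_k(A^{-1})_{kk}.$$

Testing $A^{-1}\circ A^{-1}$ with coordinate vectors and with the vector of ones, and using (2.2), gives

$$1\le\gamma\le\kappa_\circ,\qquad \|A^{-1}\|_F^2\le ng^2,\qquad \kappa/\sqrt n\le\kappa_\circ\le\kappa. \tag{2.3}$$

For a random vector $z$, let $\operatorname{sq}(z)$ be the vector with entries $\mathbb Ez_k^2$, and set

$$[z]^2=\|\operatorname{sq}(z)\|,\qquad [\![z]\!]^2=\|\mathbb E\,zz^t\|_F,\qquad [\![z]\!]_{A}=[\![A^{1/2}z]\!],\qquad [\![z]\!]_{A^{-1}}=[\![A^{-1/2}z]\!].$$

If $z$ is deterministic, then $[\![z]\!]_A=\|z\|_A$. We call $z$ *white* if $\mathbb Ezz^t$ is diagonal.

**Lemma 2.1.** *Second moments.* Let $z,w$ be random vectors in $\mathbb R^n$ and $K$ a deterministic matrix.

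(a) We have $[\![Kz]\!]\le\|K\|[\![z]\!]$ and $[\![z+w]\!]^2\le2[\![z]\!]^2+2[\![w]\!]^2$. If $\mathbb Ezw^t=0$, then $[\![z+w]\!]^2\le[\![z]\!]^2+[\![w]\!]^2$.

(b) We have $[\![z]\!]_A^2\le\mathbb E\|z\|_A^2\le\sqrt n\,[\![z]\!]_A^2$.

(c) We have $[z]^2\le[\![z]\!]^2\le a[\![z]\!]_{A^{-1}}^2$ and $[z]^2\le g[\![z]\!]_A^2$.

(d) If $z$ is white, then $[\![z]\!]=[z]$, $\ [\![z]\!]_A^2\le a[z]^2$, and $[\![z]\!]_{A^{-1}}^2\le g[z]^2$.

*Proof.* Part (a) follows from $\|KSK^t\|_F\le\|K\|^2\|S\|_F$, the semidefinite inequality $(z+w)(z+w)^t\preceq2zz^t+2ww^t$, and the triangle inequality for $\|\cdot\|_F$. Part (b) compares the trace and the Frobenius norm of a semidefinite matrix.

Let $v=\operatorname{sq}(z)$ and $D=\operatorname{Diag}(v)$. Then

$$\|A^{-1/2}DA^{-1/2}\|_F^2=v^t(A^{-1}\circ A^{-1})v\le g^2\|v\|^2. \tag{2.4}$$

For white $z$, this is the last bound in (d). For general $z$, the Cauchy–Schwarz inequality gives

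$$\|v\|^2=\operatorname{tr}\big(A^{-1/2}DA^{-1/2}\cdot A^{1/2}(\mathbb Ezz^t)A^{1/2}\big)\le g\|v\|\,[\![z]\!]_A^2,$$

which is the last bound in (c). The remaining assertions follow from the definitions and (a). ∎

The error made in a step of an algorithm is called *centered* if its expectation vanishes, conditional on everything that precedes the step. A centered error is uncorrelated with all earlier quantities. Thus the last inequality in (a) applies to any sum consisting of a computed vector and deterministic linear images of the centered errors of distinct later steps. We use this fact without further comment.

Let $\nu\ge2$ bound the number of terms in an entry of any matrix-vector product or residual that we compute, and set

$$\mu=2\nu(\nu+1)\ge12.$$

We assume that $\mu$ times the square of each roundoff level is at most one. This is implied by the hypotheses of our convergence theorems.

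**Lemma 2.2.** *Local errors.* Let $z$ and $f$ be previously computed vectors. Computing $Kz-f$ entry by entry in $\varepsilon$-precision gives $Kz-f+\delta$, where $\delta$ is centered and white, and

$$\operatorname{sq}(\delta)\le\mu\varepsilon^2\big((K\circ K)\operatorname{sq}(z)+\operatorname{sq}(f)\big),\qquad [\delta]^2\le\mu\varepsilon^2\big(\|K\|^2[z]^2+[f]^2\big). \tag{2.5}$$

The first inequality is entrywise. If a step rounds each entry of its exact result $w$ only once, then its error is centered and white, and $[\delta]\le\varepsilon[w]$.

*Proof.* Condition on everything before the step. A computed entry has the form $\sum_l\tau_l\Pi_l$. The $\tau_l$ are its at most $\nu$ exact terms, and each $\Pi_l$ is a product of at most $\nu+1$ distinct factors $1+\theta$ belonging to that entry alone. Repeated use of (2.1) gives

$$\mathbb E\Pi_l=1,\qquad \mathbb E(\Pi_l-1)^2\le(1+\varepsilon^2)^{\nu+1}-1\le2(\nu+1)\varepsilon^2.$$

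It also gives $\mathbb E\,\Pi\Pi'=1$ for products belonging to different entries. So $\delta$ is centered and white. By the Cauchy–Schwarz inequality, the conditional second moment of an entry of $\delta$ is at most $\mu\varepsilon^2\sum_l\tau_l^2$. Taking expectations and using (2.2) proves (2.5). In the last case, each entry of $\delta$ is the corresponding entry of $w$ times its own $\theta$. ∎

The count $\nu+1$ leaves room for one extra rounding per term. The coefficients of $K$ may therefore be stored more accurately and rounded afresh at each use. Rounding them once and reusing the result is not covered.

## 3. Iterative Refinement

Let $u=A^{-1}b$. We consider the three-precision refinement scheme of [10], run for a prescribed number of cycles.

**Algorithm 1 ($\mathcal{IR}$).** Given $x$, repeat the following $N$ times.

1. Compute $r\leftarrow Ax-b$ in $\bar\varepsilon$-precision and round it to $\varepsilon$-precision.
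2. Compute $y\leftarrow\texttt{InnerSolve}(A,r)$.
3. Update $x\leftarrow x-y$ in $\varepsilon$-precision.

Suppose that in exact arithmetic the inner solver applies a fixed matrix $B$, with

$$V=I-BA,\qquad \|V\|_A\le\rho_*<1. \tag{3.1}$$

In particular, $[\![Bz]\!]_A\le2[\![z]\!]_{A^{-1}}$. Suppose also that, for every previously computed input $r$, the result in finite precision is

$$y=Br+\xi,\qquad \xi\text{ centered},\qquad [\![\xi]\!]_A^2\le\eta\,[\![r]\!]_{A^{-1}}^2. \tag{3.2}$$

Condition (3.2) does not require the computed solver to reduce the energy norm of the error. We verify it for the V-cycle in Section 6.

## 4. Convergence Theory: Iterative Refinement

The outer precisions enter through the parameters

$$\lambda=\kappa_\circ(\varepsilon^2+\mu\kappa_\circ\bar\varepsilon^2),\qquad \lambda'=\kappa_\circ(\varepsilon^2+\mu\gamma\bar\varepsilon^2)\le\lambda,\qquad \Delta=\eta+20\lambda.$$

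**Theorem 4.1.** *$\mathcal{IR}$.* Assume the unbiased model, (3.1), (3.2), and

$$\rho^2:=\rho_*^2+\Delta<1.$$

Then the iterate after $N\ge1$ cycles satisfies

$$\mathbb E\|x^{(N)}-u\|_A^2\le\Lambda_N\,\mathbb E\|x^{(0)}-u\|_A^2+\chi^2\|u\|_A^2, \tag{4.1}$$

where

$$\Lambda_N=\rho_*^{2N}+\sqrt n\,(\rho^{2N}-\rho_*^{2N})\le(1+N\sqrt n\,\Delta)\rho^{2N-2},\qquad \chi^2=\frac{23\sqrt n\,(\lambda'+\Delta\lambda)}{(1-\rho^2)^2}.$$

*Proof.* The hypothesis implies $\eta<1$ and $\lambda<1/20$. Consider one cycle starting from $x=u+e$. Put $X=[\![e]\!]_A^2$, $U=\|u\|_A^2$, and $W=X+U$, so that $[\![x]\!]_A^2\le2W$.

Write $r=Ae+\delta_1+\delta_2$, where $\delta_1$ is the error in evaluating the residual and $\delta_2$ is the error in rounding it. Lemmas 2.1 and 2.2 give

$$[\delta_1]^2\le\mu\bar\varepsilon^2(2a^2gW+aU)\le3\mu\bar\varepsilon^2a\kappa_\circ W. \tag{4.2}$$

Consequently,

$$[\![\delta_1]\!]_{A^{-1}}^2\le3\mu\bar\varepsilon^2\kappa_\circ^2W,\qquad [\![\delta_2]\!]_{A^{-1}}^2\le\varepsilon^2\kappa_\circ(X+3\lambda W)\le2\varepsilon^2\kappa_\circ W.$$

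These two bounds sum to at most $3\lambda W$. By (3.2), $[\![\xi]\!]_A^2\le\eta(X+3\lambda W)$.

Before it is rounded, the update is

$$x-y=u+Ve-B\delta_1-B\delta_2-\xi,$$

so $[\![x-y]\!]_A^2\le(2+12\lambda+1+3\lambda)W\le4W$. Its rounding error therefore satisfies $[\![\delta_3]\!]_A^2\le4\varepsilon^2\kappa_\circ W$. The new error is $Ve+w$, where

$$w=-B\delta_1-B\delta_2-\xi+\delta_3$$

is uncorrelated with $e$, and

$$[\![w]\!]_A^2\le\eta X+19\lambda W\le\Delta X+20\lambda U.$$

With subscripts counting cycles, we obtain $X_{i+1}\le\rho^2X_i+20\lambda U$. Thus

$$X_i\le\rho^{2i}X_0+\frac{20\lambda}{1-\rho^2}U. \tag{4.3}$$

We next bound the energy of $w$. Since $\delta_1$ is white, (4.2) yields

$$\mathbb E\|B\delta_1\|_A^2\le4\sum_k(A^{-1})_{kk}\operatorname{sq}(\delta_1)_k\le\frac{4\gamma}{a}\sqrt n\,[\delta_1]^2\le12\sqrt n\,\mu\gamma\kappa_\circ\bar\varepsilon^2W.$$

Applying Lemma 2.1(b) to the other three terms of $w$ gives

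$$\mathbb E\|w\|_A^2\le\sqrt n\big(\eta X+(12\lambda'+3\eta\lambda)W\big)\le\sqrt n\big(\Delta X+(12\lambda'+3\Delta\lambda)U\big).$$

Let $H_i=\mathbb E\|x^{(i)}-u\|_A^2$. Using (4.3) and $X_0\le H_0$, we find

$$H_{i+1}\le\rho_*^2H_i+\sqrt n\,\Delta\rho^{2i}H_0+\frac{23\sqrt n\,(\lambda'+\Delta\lambda)}{1-\rho^2}U.$$

Now sum this recursion, using $\rho_*\le\rho$ and

$$\Delta\sum_{i=0}^{N-1}\rho_*^{2(N-1-i)}\rho^{2i}=\rho^{2N}-\rho_*^{2N}.$$

This proves (4.1). The same identity gives the upper bound for $\Lambda_N$. ∎

*Remark 4.2. Individual runs.* By Markov's inequality, for any fixed $N$ and $0<p<1$, the squared energy error is at most $1/p$ times the right side of (4.1) with probability at least $1-p$.

## 5. Multigrid V-cycle

Consider levels $j=1,\dots,\ell$, with $A_\ell=A$, full-rank interpolation matrices $P_j$, and Galerkin matrices $A_{j-1}=P_j^tA_jP_j$. Level $j$ has pre- and post-relaxation matrices $M_j$ and $\tilde M_j$ and roundoff level $\dot\varepsilon_j$, with $\dot\varepsilon_{j-1}\ge\dot\varepsilon_j$. The choice $\tilde M_j=0$, with lines 8–10 omitted, gives the V(1,0)-cycle of [10].

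**Algorithm 2 ($\mathcal V(r,j)$).** Lines 4 and 6 use $\dot\varepsilon_{j-1}$-precision or better. The other operations on level $j$ use $\dot\varepsilon_j$-precision. If $j=1$, lines 3–7 are replaced by $y_2=y_1$.

1. $\hat r\leftarrow r$ (round the input)
2. $y_1\leftarrow M_j\hat r$
3. $s\leftarrow A_jy_1-\hat r$
4. $r_c\leftarrow P_j^ts$
5. $z_c\leftarrow\mathcal V(r_c,j-1)$
6. $z\leftarrow P_jz_c$
7. $y_2\leftarrow y_1-z$
8. $\tilde s\leftarrow A_jy_2-\hat r$
9. $\tilde z\leftarrow\tilde M_j\tilde s$
10. Return $y\leftarrow y_2-\tilde z$

We say that relaxation is *stable* with constant $\sigma\ge1$ if, on every level and for $M\in\{M_j,\tilde M_j\}$,

$$\|I-MA_j\|_{A_j}\le1,\qquad \|A_j\|\|M\|\le\sigma, \tag{5.1}$$

and applying $M$ to any previously computed vector $f$ gives

$$Mf+\delta,\qquad \delta\text{ centered},\qquad \|A_j\|\,[\![\delta]\!]\le\sigma\dot\varepsilon_j[\![f]\!]. \tag{5.2}$$

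Condition (5.2) is the second-moment counterpart of the relaxation assumption in [10, Section 7].

Let $B_j$ be the matrix applied by the exact cycle. Write $G_j=I-M_jA_j$ and $\tilde G_j=I-\tilde M_jA_j$. Then

$$V_j:=I-B_jA_j=\tilde G_jQ_jG_j,\qquad Q_1=I,\qquad Q_j=I-P_jB_{j-1}P_j^tA_j.$$

The matrix $Q_j$ acts as $V_{j-1}$ on the range of $P_j$ and as the identity on its energy-orthogonal complement. By (5.1) and induction,

$$\|Q_j\|_{A_j}\le1,\qquad \|V_j\|_{A_j}\le1,\qquad \|A_j^{1/2}B_jA_j^{1/2}\|\le2. \tag{5.3}$$

The Galerkin condition also gives

$$[\![P_jf]\!]_{A_j}\le[\![f]\!]_{A_{j-1}},\qquad [\![P_j^tf]\!]_{A_{j-1}^{-1}}\le[\![f]\!]_{A_j^{-1}}. \tag{5.4}$$

*Remark 5.1. Standard smoothers.* Drop the level index and let $\sigma_0=\max\{1,\|A\|\|M\|\}$. If $M$ is applied as a sparse matrix, as for Richardson or Jacobi iteration, then Lemma 2.2 gives (5.2) with $\sigma=\sqrt\mu\,\sigma_0$.

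For Gauss–Seidel, $M$ is the inverse of the lower triangle $L$ of $A$. Apply the proof of Lemma 2.2 to each row of the forward substitution, conditioning on the earlier rows. It shows that the computed result satisfies $Ly=f+\delta'$, with $\delta'$ centered and white, and

$$[\delta']^2\le\mu\dot\varepsilon^2\big([f]^2+a^2[y]^2\big)\le\mu\dot\varepsilon^2\big(2\sigma_0^2[\![f]\!]^2+\sigma_0^2[\delta']^2\big).$$

If $\mu\sigma_0^2\dot\varepsilon^2\le1/2$, then $\delta=M\delta'$ satisfies (5.2) with $\sigma=2\sqrt\mu\,\sigma_0^2$. Moreover, $L+L^t\succeq\operatorname{Diag}(A)$ implies $\sigma_0\le2a/\min_kA_{kk}$.

## 6. Convergence Theory: Multigrid V-cycle

The contribution of level $j$ is measured by

$$t_1=\dot\varepsilon_1^2\kappa_\circ(A_1),\qquad t_j=\dot\varepsilon_j^2\kappa_\circ(A_j)+\dot\varepsilon_{j-1}^2\|A_j\|\|P_j\|^2g(A_{j-1})\quad(j\ge2).$$

**Theorem 6.1.** *$\mathcal V$.* Assume the unbiased model and stable relaxation, and suppose that

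$$\eta:=50\mu\sigma^2\sum_{j=1}^\ell t_j\le1.$$

Then Algorithm 2 satisfies (3.2) with $B=B_\ell$ and this $\eta$. If $\|V_\ell\|_A\le\rho_*$, then one computed cycle satisfies

$$[\![y-A^{-1}r]\!]_A^2\le(\rho_*^2+\eta)\,[\![A^{-1}r]\!]_A^2. \tag{6.1}$$

If also $\rho_*^2+\eta+20\lambda<1$, then $\mathcal{IR}$ with this inner solver obeys the energy estimate (4.1).

*Proof.* We show by induction that (3.2) holds on level $j$ with constant $\eta_j=50\mu\sigma^2\sum_{i\le j}t_i$. Drop the index $j$ and use the subscript $c$ for level $j-1$, with $\eta_c=0$ if $j=1$. Put $\beta=\mu\sigma^2t$. Then

$$\beta\le\tfrac1{50},\qquad \eta_c\le1,\qquad \dot\varepsilon^2\le\dot\varepsilon^2ag\le t\le\tfrac{\beta}{12\sigma^2},\qquad \dot\varepsilon_c^2a\|P\|^2g_c\le t.$$

Let $\delta_k$ be the error made in line $k$, given the computed inputs to that line. Each $\delta_k$ is centered, by Lemma 2.2, (5.2), or the induction hypothesis. All except possibly $\delta_2,\delta_5,\delta_9$ are white. Set

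$$\hat u=A^{-1}\hat r,\qquad R=[\![\hat u]\!]_A^2,$$

so that $[\hat r]^2\le[\![\hat r]\!]^2\le aR$. We use Lemmas 2.1 and 2.2 and (5.3)–(5.4) throughout.

*Pre-relaxation and residual.* By (5.1) and (5.2),

$$[\![\delta_2]\!]^2\le\sigma^2\dot\varepsilon^2R/a,\qquad [\![\delta_2]\!]_A^2\le\beta R,\qquad [\![y_1]\!]^2\le2\sigma^2R/a.$$

The last bound uses the zero initial guess, as in [10], and prevents a second factor $\kappa_\circ$ from appearing. It gives

$$[\delta_3]^2\le\mu\dot\varepsilon^2(2\sigma^2+1)aR,\qquad [\![\delta_3]\!]_{A^{-1}}^2\le3\beta R.$$

Since $s=-AG\hat u+A\delta_2+\delta_3$, we have $[\![s]\!]_{A^{-1}}^2\le(1+4\beta)R\le2R$.

*Restriction and coarse solve.* Line 4 gives

$$[\![\delta_4]\!]_{A_c^{-1}}^2\le g_c\,\mu\dot\varepsilon_c^2\|P\|^2\cdot2aR\le2\beta R,\qquad [\![r_c]\!]_{A_c^{-1}}^2\le(1+6\beta)R.$$

By induction, $z_c=B_cr_c+\delta_5$, with

$$[\![\delta_5]\!]_{A_c}^2\le(\eta_c+6\beta)R,\qquad [\![z_c]\!]_{A_c}^2\le5(1+6\beta)R\le6R.$$

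*Interpolation and correction.* Line 6 gives

$$[\![\delta_6]\!]_A^2\le a\,\mu\dot\varepsilon_c^2\|P\|^2\cdot6g_cR\le6\beta R.$$

Collecting terms, we have $y_1-z=(I-QG)\hat u+w_1$, where

$$w_1=Q\delta_2-PB_cP^t\delta_3-PB_c\delta_4-P\delta_5-\delta_6.$$

Hence

$$[\![w_1]\!]_A^2\le\big(\beta+12\beta+8\beta+(\eta_c+6\beta)+6\beta\big)R=(\eta_c+33\beta)R.$$

It follows that $[\![y_1-z]\!]_A^2\le(5+33\beta)R\le6R$, and so $[\![\delta_7]\!]_A^2\le6tR\le\beta R$. With $w_2=w_1+\delta_7$,

$$y_2=(I-QG)\hat u+w_2,\qquad [\![w_2]\!]_A^2\le(\eta_c+34\beta)R,\qquad [\![y_2]\!]_A^2\le6R. \tag{6.2}$$

For $j=1$, (6.2) holds directly with $w_2=\delta_2$.

*Post-relaxation.* Line 8 gives

$$[\![\delta_8]\!]^2\le\mu\dot\varepsilon^2(6a^2g+a)R\le7\mu t\,aR,\qquad [\![\tilde M\delta_8]\!]_A^2\le7\beta R.$$

Since $\tilde s=A(-QG\hat u+w_2)+\delta_8$, we have $[\![\tilde s]\!]^2\le(2+41\beta)aR\le3aR$. By (5.2),

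$$[\![\delta_9]\!]_A^2\le3\sigma^2\dot\varepsilon^2R\le\beta R.$$

Therefore

$$y_2-\tilde z=B\hat r+w_3,\qquad w_3=\tilde Gw_2-\tilde M\delta_8-\delta_9,\qquad [\![w_3]\!]_A^2\le(\eta_c+42\beta)R.$$

This gives $[\![y_2-\tilde z]\!]_A^2\le(5+42\beta)R\le6R$, and hence $[\![\delta_{10}]\!]_A^2\le\beta R$.

*Input rounding.* Let $R_0=[\![r]\!]_{A^{-1}}^2$. Then $[\![\delta_1]\!]_{A^{-1}}^2\le tR_0$ and $R\le(1+t)R_0$. The output is $Br+\xi$, where $\xi=B\delta_1+w_3+\delta_{10}$ is centered, and

$$[\![\xi]\!]_A^2\le\big(4t+(\eta_c+43\beta)(1+t)\big)R_0\le(\eta_c+44\beta)R_0\le\eta_jR_0.$$

This completes the induction.

Finally, $y-A^{-1}r=-V_\ell A^{-1}r+\xi$ is a sum of uncorrelated terms, which proves (6.1). The last assertion is Theorem 4.1. ∎

*Remark 6.2. Comparison with the worst-case bound.* Since

$$g(A_{j-1})\le\|A_{j-1}^{-1}\|\le\|A_j^{-1}\|\,\|(P_j^tP_j)^{-1}\|,$$

we have

$$t_j\le\Big(1+\frac{\dot\varepsilon_{j-1}^2}{\dot\varepsilon_j^2}\kappa(P_j^tP_j)\Big)\dot\tau_j^2,\qquad \dot\tau_j=\kappa(A_j)^{1/2}\dot\varepsilon_j.$$

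In [10, Section 8], the $\dot\tau_j$ grow geometrically with $j$, and the loss in the convergence factor is $O(\dot\tau_\ell)$. In that setting, our bound is $\eta=O(\dot\tau_\ell^2)$ even if $\kappa_\circ=\kappa$. When $\kappa_\circ\ll\kappa$, it remains useful for $\dot\tau_\ell\gg1$.

## 7. Divergence Theory

We now show that $\kappa_\circ$ and $\kappa$ give necessary conditions in the respective error models. Let $\ell\ge2$ and assume (3.1). We allow errors in only two places on the finest level: the input rounding and the last subtraction. The latter is line 10, or line 7 if there is no post-relaxation. All other operations are exact, as both models permit. With $\dot\varepsilon=\dot\varepsilon_\ell$, the errors $e_i=x^{(i)}-u$ then satisfy

$$e_{i+1}=Ve_i-BD_iAe_i-D_i'B(I+D_i)Ae_i, \tag{7.1}$$

where $D_i,D_i'$ are diagonal with entries of modulus at most $\dot\varepsilon$. Define

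$$a_{\min}=\min_kA_{kk},\qquad \alpha=a_{\min}/a,\qquad s_A=\|A^{-1}\|_F^2/\|A^{-1}\|^2.$$

An input error affects the output $k+1$ cycles later through

$$F_k=BAV^kB=V^k(I-V)^2A^{-1}.$$

For an integer $J\ge1$, set

$$F=\sum_{k,k'=0}^{J-1}F_{k+k'}=(I-V^J)^2A^{-1}=A^{-1/2}(I+Z)A^{-1/2},\qquad \|Z\|\le2\rho_*^J+\rho_*^{2J}. \tag{7.2}$$

**Theorem 7.1.** *Unbiased model.* Choose $J$ with $\rho_*^J\le1/10$, and suppose that

$$\alpha\,\dot\varepsilon^2\kappa_\circ\ge2J^2.$$

Let all diagonal entries of all $D_i,D_i'$ be independent and equal to $\pm\dot\varepsilon$ with equal probability. If $e_0$ is deterministic and $Ae_0$ has no zero entry, then

$$\limsup_{i\to\infty}\big(\mathbb E\|e_i\|_A^2\big)^{1/i}\ge2^{1/(2J)}>1.$$

*Proof.* Let $S_i=\mathbb Ee_ie_i^t$, $p_i=\operatorname{sq}(Ae_i)$, and $q_i=\operatorname{sq}(BAe_i)$. The three terms in (7.1) are uncorrelated, so

$$S_{i+1}\succeq VS_iV^t+\dot\varepsilon^2B\operatorname{Diag}(p_i)B^t+\dot\varepsilon^2\operatorname{Diag}(q_i).$$

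The last term gives $p_{i+1}\ge\dot\varepsilon^2a_{\min}^2q_i$ entrywise. The first two give $q_{i+k+1}\ge\dot\varepsilon^2(F_k\circ F_k)p_i$. Thus

$$p_{i+k+2}\ge\dot\varepsilon^4a_{\min}^2(F_k\circ F_k)p_i\qquad(k\ge0). \tag{7.3}$$

Let $\varrho$ be the spectral radius of the nonnegative matrix $F\circ F$. We claim that $\varrho\ge g^2/2$. First, we use a symmetrization argument of the kind in [12]. Expand traces as sums over closed walks and pair each walk with its reversal. The Cauchy–Schwarz inequality gives

$$\operatorname{tr}(F\circ F^t)^{2k}\le\operatorname{tr}(F\circ F)^{2k}\le n\varrho^{2k}.$$

Since $F\circ F^t$ is symmetric, letting $k\to\infty$ shows that $\|F\circ F^t\|\le\varrho$.

Next, let $v$ be a unit eigenvector of $A^{-1}\circ A^{-1}$ for the eigenvalue $g^2$, and put $Y=A^{-1/2}\operatorname{Diag}(v)A^{-1/2}$. The identity in (2.4) gives $\|Y\|_F=g$. Since $\|Z\|\le0.21$,

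$$v^t(F\circ F^t)v=\operatorname{tr}\big(Y(I+Z)Y(I+Z)\big)\ge g^2(1-2\|Z\|-\|Z\|^2)\ge g^2/2.$$

This proves the claim.

By the Perron–Frobenius theorem [7], there is a nonzero $\varphi\ge0$ with $\varphi^t(F\circ F)=\varrho\varphi^t$. By (7.2) and the Cauchy–Schwarz inequality,

$$F\circ F\le J^2\sum_{k,k'=0}^{J-1}F_{k+k'}\circ F_{k+k'}$$

entrywise. For each $i$, (7.3) therefore provides some $k\le2J-2$ with

$$\varphi^tp_{i+k+2}\ge\frac{\dot\varepsilon^4a_{\min}^2g^2}{2J^4}\,\varphi^tp_i\ge2\varphi^tp_i.$$

So $\varphi^tp_i$ doubles along a sequence of indices with gaps at most $2J$. The result follows because $\varphi^tp_0>0$ and $\varphi^tp_i\le\|\varphi\|_\infty a\,\mathbb E\|e_i\|_A^2$. ∎

**Theorem 7.2.** *Standard model.* Choose $J$ with $\rho_*^J\le1/(200s_A)$, and suppose that

$$\alpha\,\dot\varepsilon^2\kappa\ge8J^2.$$

If $Ae_0$ has no zero entry, then the $D_i,D_i'$ can be chosen so that

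$$\limsup_{i\to\infty}\|e_i\|_A^{1/i}\ge2^{1/(2J)}>1.$$

*Proof.* We first find a large eigenvalue of $F$. Put $\omega=\|A^{-1}\|$ and $\delta=3\omega/(200s_A)$. By (7.2), $\|F-A^{-1}\|\le\delta$. At most $16s_A$ eigenvalues of $A^{-1}$ are at least $\omega/4$. The points of $[\omega/2,\omega]$ within $\delta$ of the spectrum therefore have measure at most $32s_A\delta<\omega/2$. Choose a point $x$ in this interval at distance greater than $\delta$ from the spectrum.

Because $A^{-1}$ is SPD, no matrix on the segment from $A^{-1}$ to $F$ has an eigenvalue of modulus $x$. Also, $A^{-1}$ has the eigenvalue $\omega>x$. By continuity, $F$ has an eigenvalue $\zeta$ with $|\zeta|>\omega/2$. Choose a nonzero complex vector $f$ with $f^tF=\zeta f^t$, and define the seminorm

$$|z|_f=\sum_l|f_l||z_l|.$$

Suppose that $e_i$ has been reached, and let $r=Ae_i$. Matching signs with the real or imaginary part of $f$ gives a diagonal $D$ with entries $\pm\dot\varepsilon$ and $|f^tDr|\ge\frac12\dot\varepsilon|r|_f$. Then $|FDr|_f\ge\frac14\dot\varepsilon\omega|r|_f$. By (7.2), some $k\le2J-2$ satisfies

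$$|F_kDr|_f\ge\frac{\dot\varepsilon\omega}{4J^2}|r|_f.$$

Take $D_i=\pm D$ and make no other errors until the last subtraction of cycle $i+k+1$. The exact result of that subtraction is

$$z=BAV^{k+1}e_i\mp F_kDr.$$

One choice of sign gives $|z|_f\ge|F_kDr|_f$. If the subtraction has error matrix $D'$, then

$$Ae_{i+k+2}=AVe_{i+k+1}-AD'z.$$

Average over all sign patterns of $D'$ with entries $\pm\dot\varepsilon$. The mean modulus of entry $l$ is at least $\dot\varepsilon A_{ll}|z_l|$, as one sees by pairing patterns that differ only at $l$. Thus some pattern gives

$$|Ae_{i+k+2}|_f\ge\dot\varepsilon a_{\min}|z|_f\ge\frac{\alpha\dot\varepsilon^2\kappa}{4J^2}|Ae_i|_f\ge2|Ae_i|_f.$$

Repeating this construction, starting from $|Ae_0|_f>0$, proves the theorem. ∎

*Remark 7.3. Scope.* These theorems show what cannot be deduced from the two error models. They do not assert that the errors of a particular floating point format have the patterns used in the proofs.

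## 8. Finite Element Hierarchies

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain. Let $A$ be the stiffness matrix on a finite element subspace of $H^m(\Omega)$ with mesh size $h\le1$, and write $v_h$ for the function with coefficient vector $v$. We assume the following, with constants independent of $h$.

- **(H1)** $v^tAv\gtrsim\|v_h\|_{H^m(\Omega)}^2$.
- **(H2)** There are functions $\psi_k$ with $v_k=\int_\Omega v_h\psi_k$ and $|\psi_k|\lesssim h^{-d}$. Their supports have measure $O(h^d)$ and bounded overlap.
- **(H3)** $n\asymp h^{-d}$, $\ a\asymp a_{\min}\asymp h^{d-2m}$, and $\kappa\asymp h^{-2m}$.

These are standard properties of conforming Lagrange elements and B-splines of fixed degree on shape-regular quasi-uniform meshes, for bounded coercive forms. No elliptic regularity is assumed.

**Lemma 8.1.** *Size of $\kappa_\circ$.* Assume (H1)–(H3). If $d<4m$, then

$$\kappa_\circ\asymp\kappa/\sqrt n\asymp h^{d/2-2m},\qquad s_A\lesssim1.$$

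If $d=4m$, then $\kappa_\circ^2\lesssim1+|\log h|$, and if $d>4m$, then $\kappa_\circ\lesssim1$. If $d>2m$, then $\gamma\lesssim1$.

*Proof.* Extend the $\psi_k$ by zero, and let $\Gamma$ be their Gram matrix in $H^{-m}(\mathbb R^d)$. Thus

$$\Gamma_{kl}=\int w_k\psi_l,\qquad \hat w_k(\xi)=(1+|\xi|^2)^{-m}\hat\psi_k(\xi).$$

There is a bounded extension operator from $H^m(\Omega)$ to $H^m(\mathbb R^d)$ [13]. Together with (H1) and (H2), it gives

$$(f^tv)^2\lesssim(f^t\Gamma f)(v^tAv)\qquad\text{for all }f,v.$$

Hence $A^{-1}\preceq C\Gamma$. The Schur product theorem says that the entrywise product of semidefinite matrices is semidefinite [7]. Applied to $(C\Gamma-A^{-1})\circ(C\Gamma+A^{-1})$, it gives $A^{-1}\circ A^{-1}\preceq C^2\,\Gamma\circ\Gamma$. By (H2),

$$g^2\lesssim\max_k\sum_l\Gamma_{kl}^2\lesssim h^{-d}\max_k\|w_k\|_{L^2}^2.$$

Also, $|\hat\psi_k|\lesssim1$ and $\|\psi_k\|_{L^2}^2\lesssim h^{-d}$. Splitting at $|\xi|=1/h$ gives, for $p\in\{m,2m\}$,

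$$\int\frac{|\hat\psi_k|^2\,d\xi}{(1+|\xi|^2)^p}\lesssim\int_{|\xi|\le1/h}\frac{d\xi}{(1+|\xi|^2)^p}+h^{2p-d}\lesssim\begin{cases}1,&d<2p,\\1+|\log h|,&d=2p,\\h^{2p-d},&d>2p.\end{cases}$$

Taking $p=2m$ and using (H3) proves the upper bounds for $\kappa_\circ$. Taking $p=m$ bounds $\Gamma_{kk}$ and hence $\gamma$. Finally, (2.3) gives the lower bound for $\kappa_\circ$ and the inequality $s_A\le n\kappa_\circ^2/\kappa^2$. ∎

We call a hierarchy *regular* if the following hold uniformly in the number of levels:

- Every level satisfies (H1)–(H3).
- The ratios $h_{j-1}/h_j$ lie in a fixed compact subset of $(1,\infty)$.
- Relaxation is stable, and $\nu$, $\sigma$, $\|P_j\|$, and $\|(P_j^tP_j)^{-1}\|$ are bounded.
- $\|V_j\|_{A_j}\le\rho_*$ for a fixed $\rho_*<1$.

**Corollary 8.2.** *Precision thresholds.* Consider a regular hierarchy with $d<4m$ and $\ell\ge2$, and use the same $\dot\varepsilon$ on all levels of the cycle. Put $\hat\rho^2=(1+\rho_*^2)/2$. There are constants $c,C>0$, independent of $h=h_\ell$, with the following properties.

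(a) In the unbiased model, if $\varepsilon\le\dot\varepsilon\le ch^{m-d/4}$ and $\bar\varepsilon\le h^{m-d/4}\varepsilon$, then

$$\mathbb E\|x^{(N)}-u\|_A^2\le C(1+N\kappa\dot\varepsilon^2)\hat\rho^{2N}\,\mathbb E\|x^{(0)}-u\|_A^2+C\kappa\varepsilon^2\|u\|_A^2. \tag{8.1}$$

(b) If $\dot\varepsilon\ge Ch^{m-d/4}$, then the unbiased model permits exponential divergence in mean square.

(c) If $\dot\varepsilon\ge Ch^m$, then the standard model permits exponential divergence.

*Proof.* Lemma 8.1 gives $t_j\lesssim\dot\varepsilon^2h_j^{d/2-2m}$. Summing the geometric series gives $\eta\lesssim\dot\varepsilon^2\kappa_\circ$. Under the hypotheses of (a), $\kappa_\circ\bar\varepsilon^2\lesssim\varepsilon^2$, so

$$\lambda\lesssim\varepsilon^2\kappa_\circ,\qquad \Delta\lesssim\dot\varepsilon^2\kappa_\circ\lesssim c^2.$$

For small $c$, we have $\rho\le\hat\rho$. Since $\sqrt n\,\kappa_\circ\asymp\kappa$, we also have $\sqrt n\,\Delta\lesssim\kappa\dot\varepsilon^2$ and $\chi^2\lesssim\kappa\varepsilon^2$. Now apply Theorems 4.1 and 6.1.

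Parts (b) and (c) follow from Theorems 7.1 and 7.2, because $\alpha^{-1}$, $s_A$, and hence $J$ are bounded. ∎

To obtain a mesh-independent rate and limiting accuracy $O(\kappa^{1/2}\varepsilon)$, the bounds in [10] require $\dot\varepsilon\lesssim h^m$ and $\bar\varepsilon\lesssim h^m\varepsilon$. Part (a) relaxes both conditions by the factor $h^{-d/4}$.

*Remark 8.3. Dispensing with high precision.* For $d=3$ and $m=1$, we have $\gamma\lesssim1$ and $\kappa_\circ\asymp h^{-1/2}$. Suppose that $\bar\varepsilon=\varepsilon\le\dot\varepsilon\le ch^{1/2}$ and $\varepsilon\le h$, with $c$ small. Then $\rho\le\hat\rho$ and

$$\Delta\kappa_\circ\lesssim\dot\varepsilon^2\kappa_\circ^2+\varepsilon^2\kappa_\circ^3\lesssim1.$$

Theorem 4.1 gives $\chi^2\lesssim\kappa\varepsilon^2(\gamma+\Delta\kappa_\circ)\lesssim\kappa\varepsilon^2$. Thus residuals computed in working precision suffice for limiting accuracy $O(\kappa^{1/2}\varepsilon)$. The worst-case bound for this choice of residual precision is $O(\kappa\varepsilon)$.

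## 9. Convergence Theory: Full Multigrid

Full multigrid ($\mathcal{FMG}$) proceeds from coarse levels to fine ones. On level $j\ge2$, it interpolates $x_{j-1}$ in the working precision chosen for that level. It then performs $N_j$ cycles of $\mathcal{IR}$ with $\mathcal V$ to obtain $x_j$.

Let $b_{j-1}=P_j^tb_j$ and $u_j=A_j^{-1}b_j$. As in [10, Section 10], assume that there are constants $C_0,q>0$ and positive numbers $h_j$ such that

$$\|P_ju_{j-1}-u_j\|_{A_j}\le C_0h_{j-1}^q\|u_j\|_{A_j}. \tag{9.1}$$

We say that $x_j$ has *discretization accuracy* if $\mathbb E\|x_j-u_j\|_{A_j}^2\le C_0^2h_j^{2q}\|u_j\|_{A_j}^2$.

**Theorem 9.1.** *$\mathcal{FMG}$.* Assume (9.1) and that $x_1$ has discretization accuracy. Suppose that on each level $j\ge2$ the hypotheses of Theorems 4.1 and 6.1 hold and

$$\Lambda_{N_j}\Big(2C_0^2h_{j-1}^{2q}+\mu\varepsilon^2\kappa(P_j^tP_j)\kappa(A_j)(1+C_0h_{j-1}^q)^2\Big)+\chi^2\le C_0^2h_j^{2q}, \tag{9.2}$$

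where $\Lambda_{N_j}$, $\chi$, and $\varepsilon$ refer to that level. Then every $x_j$ has discretization accuracy.

*Proof.* Suppose that $x_{j-1}$ has discretization accuracy, and let $U=\|u_j\|_{A_j}^2$. The vector $P_ju_{j-1}$ is the energy projection of $u_j$ onto the range of $P_j$. Therefore $\|u_{j-1}\|_{A_{j-1}}^2\le U$, and orthogonality and (9.1) give

$$\mathbb E\|P_jx_{j-1}-u_j\|_{A_j}^2\le2C_0^2h_{j-1}^{2q}U.$$

The interpolation error $\delta$ is centered. Summing the entries of the first bound in (2.5) gives

$$\mathbb E\|\delta\|_{A_j}^2\le\mu\varepsilon^2\|A_j\|\|P_j\|^2\|A_{j-1}^{-1}\|\,\mathbb E\|x_{j-1}\|_{A_{j-1}}^2\le\mu\varepsilon^2\kappa(P_j^tP_j)\kappa(A_j)(1+C_0h_{j-1}^q)^2U.$$

The initial mean-square error on level $j$ is at most the sum of these two bounds. Applying (4.1) and (9.2) completes the induction. ∎

*Remark 9.2. Precisions and cycle counts.* For a regular hierarchy with $d<4m$, choose the precisions for the solve on level $j$ as in Corollary 8.2(a), and also require $\varepsilon\le ch_j^{q+m}$. For small $c$, the estimates behind (8.1) show that (9.2) holds with

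$$N_j=O\big(1+\log(1+\kappa(A_j)\dot\varepsilon^2)\big).$$

This count is bounded in the range $\dot\varepsilon\lesssim h_j^m$ covered by [10]. At the new threshold it is $O(1+|\log h_j|)$. We do not prove that a bounded number of cycles suffices there.

## 10. Conclusions

For rounding errors with conditional mean zero, mean-square convergence of refinement with a stable Galerkin V-cycle is governed by $\kappa_\circ$ in place of $\kappa$. For regular finite element hierarchies with $d<4m$, the threshold for the roundoff level of the cycle has order exactly $h^{m-d/4}$ in the unbiased model. In the standard model, the order $h^m$ obtained in [10] cannot be improved.

The upper bounds apply to stochastic rounding and make no claim about rounding to nearest. We have not treated matrices that are quantized once and reused, or the limited exponent range of short formats. The constants have not been optimized, so the results identify how precision must scale with the mesh and do not select a format for a given problem.

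## References

[1] B. Bamieh and M. Filo, *An input-output approach to structured stochastic uncertainty*, arXiv:1806.07473, 2018.

[2] D. Bauer, N. Kohl, S. F. McCormick, and R. Tamstorf, *Multigrid with linear storage complexity*, arXiv:2511.19036, 2025.

[3] E. Carson and N. J. Higham, *Accelerating the solution of linear systems by iterative refinement in three precisions*, SIAM J. Sci. Comput., 40 (2018), pp. A817–A847.

[4] M. P. Connolly, N. J. Higham, and T. Mary, *Stochastic rounding and its probabilistic backward error analysis*, SIAM J. Sci. Comput., 43 (2021), pp. A566–A585.

[5] M. Croci and M. B. Giles, *Effects of round-to-nearest and stochastic rounding in the numerical solution of the heat equation in low precision*, IMA J. Numer. Anal., 43 (2023); arXiv:2010.16225.

[6] E.-M. El Arar, D. Sohier, P. de Oliveira Castro, and E. Petit, *Stochastic rounding variance and probabilistic bounds: A new approach*, SIAM J. Sci. Comput., 45 (2023).

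[7] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed., Cambridge University Press, 2013.

[8] N. Kohl, S. F. McCormick, and R. Tamstorf, *Multigrid methods using block floating point arithmetic*, arXiv:2307.00124, 2023.

[9] J. Lu and R. E. Skelton, *Mean-square small gain theorem for stochastic control: Discrete-time case*, IEEE Trans. Automat. Control, 47 (2002).

[10] S. F. McCormick, J. Benzaken, and R. Tamstorf, *Algebraic error analysis for mixed-precision multigrid solvers*, SIAM J. Sci. Comput., 43 (2021), pp. S392–S419; arXiv:2007.06614.

[11] S. F. McCormick and R. Tamstorf, *Rounding-error analysis of multigrid V-cycles*, arXiv:2307.00216, 2023.

[12] A. J. Schwenk, *Tight bounds on the spectral radius of asymmetric nonnegative matrices*, Linear Algebra Appl., 75 (1986).

[13] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, 1970.

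[14] R. Tamstorf, J. Benzaken, and S. F. McCormick, *Discretization-error-accurate mixed-precision multigrid solvers*, SIAM J. Sci. Comput., 43 (2021), pp. S420–S447.

[15] Y.-H. M. Tsai, N. Beams, and H. Anzt, *Three-precision algebraic multigrid on GPUs*, Future Gener. Comput. Syst., 149 (2023).

[16] P. Vacek, H. Anzt, E. Carson, N. Kohl, U. Rüde, and Y.-H. Tsai, *Mixed precision multigrid with smoothing based on incomplete Cholesky factorization*, preprint, 2025.

[17] P. Vacek, E. Carson, and K. M. Soodhalter, *The effect of approximate coarsest-level solves on the convergence of multigrid V-cycle methods*, arXiv:2306.06182, 2023.
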